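# Certifying Identifiability for Random Sparse Sensors: A Sum-of-Squares Threshold at $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sensor matrix makes brain connectivity identifiable, can we verify that it does? Huang et al. showed that a linear dynamical model with $n$ states is identifiable if its non-negative sensor matrix is sufficiently scattered, and they checked this condition on random sparse matrices by a local heuristic. We determine when sum-of-squares certificates can replace that check. We use their Bernoulli–exponential model, with any fixed density in $(0,1)$, $p=\lfloor n^\beta\rfloor$ sensors, and $n\to\infty$.

Three statements hold with high probability. (a) *Truth*: the condition is satisfied for every $\beta>1$. (b) *Lower bound*: for $1<\beta<3/2$, the sum-of-squares relaxation of their checking problem overestimates the optimum by a factor of at least $n^\delta$, even at degree $n^\delta$, for some $\delta>0$. (c) *Algorithm*: for $\beta>3/2$, degree four is accurate to a constant factor, and a polynomial-time test certifies the condition exactly.

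## 1 Introduction

Huang et al. [10] estimate functional connectivity from MEG recordings using the model

$$\mathbf x(t+1)=\mathbf A\mathbf x(t)+\mathbf B\mathbf u(t),\qquad \mathbf y(t)=\mathbf C\mathbf x(t),\tag{1.1}$$

with $n$ states and $p$ sensors. Input-output data determine the connectivity $\mathbf A$ only up to a similarity transformation. They prove that determinant maximization reduces this ambiguity to a permutation when $\mathbf C$ is non-negative, has unit column sums, and satisfies Assumption 1 below, now called the *sufficiently scattered condition*.

Determinant maximization is non-convex, so it is useful to verify the assumption on a fitted matrix. For noiseless data, doing so proves that the fit is the unique optimum up to permutation. In [10, Appendix B] the assumption is examined by local search on random sparse matrices. Such a search can exhibit a violation, but it cannot prove that there is none.

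We ask how many random sensors are needed before an efficient proof exists. Our contributions are: (a) a short proof that the assumption *holds* with $n^{1+\epsilon}$ sensors; (b) an unconditional sum-of-squares *lower bound* between $n^{1+\epsilon}$ and $n^{3/2-\epsilon}$ sensors; and (c) an exact polynomial-time *test* with $n^{3/2+\epsilon}$ sensors. The main results are (b) and (c). Statement (a) shows that the matrices in (b) do satisfy the assumption.

## 2 Certifiability

**Notation** Vector norms are Euclidean and matrix norms are spectral, unless marked otherwise. The entrywise product is $\circ$. For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

ASSUMPTION 1 ([10, 11]). *Every nonzero $x$ with $\mathbf Cx\ge0$ satisfies $\mathbf 1^Tx\ge\|x\|$, with equality only for positive multiples of the coordinate vectors $e_j$.*

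Fix $s\in(0,1)$ and $\beta>1$, and put $p=\lfloor n^\beta\rfloor$. As in [10], let $\mathbf C^\circ\in\mathbb R^{p\times n}$ have independent entries, equal to zero with probability $1-s$ and standard exponential otherwise. Their mean is $s$ and their variance is $\sigma^2=2s-s^2$. We take

$$\mathbf C=\mathbf C^\circ\,\mathrm{diag}(w)^{-1},\qquad\text{where either } w=\mathbf 1\ \text{ or }\ w=(ps)^{-1}\mathbf C^{\circ T}\mathbf 1 .$$

All results cover both choices. The second is the column normalization of [10], up to an irrelevant scalar. Since $\mathbb E\|w-\mathbf 1\|^2=O(n/p)$, w.h.p.

$$\|w-\mathbf 1\|\le n^{-(\beta-1)/3}.\tag{2.1}$$

The checking problem of [10] is

$$\text{maximize }\|x\|^2\quad\text{subject to}\quad \mathbf Cx\ge0,\quad \mathbf 1^Tx=1.\tag{2.2}$$

Its value is 1 under Assumption 1. A *pseudo-expectation of degree $d$* for (2.2) is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$ such that

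$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}\big[(\mathbf 1^Tx-1)g\big]=0,\qquad \tilde{\mathbb E}\Big[g^2\prod_{i\in I}(\mathbf Cx)_i\Big]\ge0\tag{2.3}$$

for all polynomials $g$ and all $I\subseteq[p]$ for which the argument has degree at most $d$. Let $\mathrm{SOS}_d(\mathbf C)$ be the supremum of $\tilde{\mathbb E}\|x\|^2$. This is the sum-of-squares relaxation in its strong form, which allows products of constraints. No degree-$d$ sum-of-squares certificate proves an upper bound on (2.2) smaller than $\mathrm{SOS}_d(\mathbf C)$.

THEOREM 2.1. *Fix $s\in(0,1)$ and $1<\beta<3/2$. Let $\delta=\min\{\beta-1,\,3/2-\beta\}/250$ and $d=\lfloor n^\delta\rfloor$. Then w.h.p. $\mathbf C$ satisfies Assumption 1, and yet*

$$\mathrm{SOS}_d(\mathbf C)\ge n^\delta .$$

*Proof.* See Appendix A for the lower bound, and Proposition B.1 for Assumption 1.

The scattering condition was introduced in [11], where the difficulty of checking it is attributed to the worst-case hardness of norm maximization over a polytope. That argument does not address random matrices. The heuristic check reappears in the survey [5]. Gillis and Luce [8] give an exact branch-and-bound check, which often reaches a five-minute limit on random sparse instances of rank 20. We know of no earlier average-case lower bound for this problem, and of no earlier polynomial-time certificate at constant density with polynomially many sensors.

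The closest sum-of-squares lower bounds concern other problems. Ghosh et al. [7] treat the equations $\langle g_i,v\rangle^2=1$ for up to $n^{3/2-\epsilon}$ Gaussian or Boolean vectors. Even formally, a projection with values $\pm1$ gives (2.2) only the value $s^2/\sigma^2<1$. Diakonikolas et al. [4] allow skewed projections of Gaussian samples, but with averaged moment constraints and degree below $\sqrt{\log n}$. Here each inequality and each product of inequalities must be enforced, for non-Gaussian data and at polynomial degree.

Our proof uses pseudo-calibration [1]. It also uses the principle that noise makes a positive semidefinite matrix function close to a low-degree square. This principle comes from work on semidefinite lifts: see [2, Theorem 3.4], and also [12, 13, 14]. We claim no priority for it, and we prove the version we need (Lemma A.1).

The obstacle is that noise ordinarily destroys hard constraints. We overcome it with a signed planted density whose projection has a small but very long right tail (Lemma A.2). Even after strong noise, low-degree squares cannot detect that this density violates a constraint.

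## 3 Proposed Test

Above the threshold, skewness gives a certificate. A non-negative variable whose standard deviation exceeds its mean must be positively skewed. The projection of a random row on $x$ can be skewed only if $x$ has a large coordinate. We then examine the sensors that do not see that coordinate.

**3.1 A moment inequality** For a vector $y$, write

$$S=\sum_k y_k,\qquad N=\sum_k y_k^2,\qquad P=\sum_k y_k^3,\qquad Q=S^2+N.$$

For a row $h$ with i.i.d. entries distributed as those of $\mathbf C^\circ$, the moments $m_r(y)=\mathbb E\langle h,y\rangle^r$ are

$$m_1=sS,\qquad m_2=s^2S^2+\sigma^2N,\qquad m_3=s^3S^3+3s\sigma^2SN+(6s-6s^2+2s^3)P.$$

Expanding gives $m_1m_3-m_2^2=\sigma^4\Psi$, where

$$\Psi=aS^2N+bSP-N^2,\qquad a=\frac{s}{2-s},\qquad b=\frac{3+a^2}{2}.$$

Note that $a\le b/2<1$. Put $\eta=(1-a^2)/20$, so that $1-b/2=5\eta$. Call a matrix $\mathbf H$ *regular* if

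$$\mathbf Hy\ge0\quad\Longrightarrow\quad S\ge-\eta\sqrt Q\ \text{ and }\ \Psi\ge-\eta Q^2.\tag{3.4}$$

**3.2 From approximate inequalities to the exact condition** Let $\mathbf C^{(j)}$ consist of the rows of $\mathbf C$ that vanish in column $j$, with that column deleted.

LEMMA 3.1. *If a non-negative matrix $\mathbf C$ and all of $\mathbf C^{(1)},\dots,\mathbf C^{(n)}$ are regular, then $\mathbf C$ satisfies Assumption 1.*

*Proof.* First, if $\mathbf H$ is regular, $y\ne0$ and $\mathbf Hy\ge0$, then $S>0$. Otherwise, scaling to $Q=1$ gives $|S|\le\eta\le1/20$. Then $\Psi\le\eta^2+2\eta-(1-\eta^2)^2<-\eta$, contrary to (3.4).

Now let $x\neq0$ satisfy $\mathbf Cx\ge0$. By the first step we may scale so that $\mathbf 1^Tx=1$. Let $t=x_j>0$ be the largest coordinate, and obtain $y$ by deleting it. Then $\mathbf C^{(j)}y\ge0$. If $y=0$, then $x=e_j$. Otherwise the power sums of $y$ satisfy $S=1-t>0$ and $P\le tN$.

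Suppose that $\|x\|\ge1$. Then $N\ge1-t^2=S^2+2tS$, so $Q\le2N$ and

$$\Psi\le N(aS^2+btS-N)\le-(1-b/2)N^2=-5\eta N^2<-\eta Q^2 .$$

This contradicts (3.4). Hence $\|x\|<1$. **QED**

**3.3 Summary of the test** For a matrix $\mathbf H$ with $q\ge1$ rows, put $\ell_i=(\mathbf Hy)_i$ and $M_r=q^{-1}\sum_i\ell_i^r$. Then

$$M_1M_3-M_2^2=q^{-2}\sum_{i<i'}\ell_i\ell_{i'}(\ell_i-\ell_{i'})^2 .\tag{3.5}$$

> **Algorithm 1.** Accept $\mathbf C$ if each $\mathbf H\in\{\mathbf C,\mathbf C^{(1)},\dots,\mathbf C^{(n)}\}$ has at least one row and passes both checks:
>
> 1. The vector of column means of $\mathbf H$ is within distance $s\eta$ of $s\mathbf 1$.
> 2. $\sigma^{-4}(M_1M_3-M_2^2)\preceq\Psi+\eta Q^2$.

THEOREM 3.1. *Fix $s\in(0,1)$.*

1. *Every non-negative matrix accepted by Algorithm 1 satisfies Assumption 1 and has $\mathrm{SOS}_4(\mathbf C)\le4$.*
2. *If $\beta>3/2$, the random matrix $\mathbf C$ is accepted w.h.p., even with $\eta/2$ in place of $\eta$.*

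*Proof.* Part 2 is proved in Appendix B. For part 1, $\mathbf Hy\ge0$ makes both $M_1$ and (3.5) non-negative. The two checks therefore imply regularity, and Lemma 3.1 applies.

Let $\tilde{\mathbb E}$ have degree four. The form $\sum_{k\ne j}x_k$ is non-negative on the cone defined by $\mathbf C^{(j)}$. By Farkas' lemma it is a non-negative combination of the forms $(\mathbf Cx)_i$. Thus $\tilde{\mathbb E}[x_j^2(1-x_j)]\ge0$, and summing over $j$ gives $\tilde{\mathbb E}P\le\tilde{\mathbb E}N$. Check 2 for $\mathbf C$, together with (3.5), now yields

$$\tilde{\mathbb E}N^2\le3\tilde{\mathbb E}N+2\eta+2\eta\tilde{\mathbb E}N^2 .$$

Since $(\tilde{\mathbb E}N)^2\le\tilde{\mathbb E}N^2$ and $\eta\le1/20$, we get $\tilde{\mathbb E}N\le4$. **QED**

The test consists of $n+1$ semidefinite feasibility problems of order $O(n^2)$. The slack in part 2 makes them strictly feasible with a constant margin, so the certificates can be found in polynomial time.

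## 4 Conclusions

For the random sensors of [10], at any fixed density, we have shown the following with high probability.

- *Truth*: Assumption 1 holds with $n^\beta$ sensors for every $\beta>1$.
- *Lower bound*: for $1<\beta<3/2$, sum-of-squares certificates of degree $n^\delta$ cannot bound (2.2) below $n^\delta$.
- *Algorithm*: for $\beta>3/2$, degree four bounds (2.2) by 4, and Assumption 1 can be certified exactly in polynomial time.

These results are asymptotic and leave $\beta=3/2$ open. The lower bound concerns sum-of-squares certification. It does not rule out all algorithms, and it does not say that recovering $\mathbf C$ is hard.

## A Proof of Theorem 2.1

We identify functions on $\{\pm1\}^\nu$ with multilinear polynomials, and write $z^A=\prod_{j\in A}z_j$. The noise operator is $T_\rho z^A=\rho^{|A|}z^A$. We use Bonami's hypercontractive inequality: $\|f\|_{L^r}\le(r-1)^{k/2}\|f\|_{L^2}$ for $r\ge2$ and $\deg f\le k$. For a symmetric matrix, let $\lambda_-=\max\{0,-\lambda_{\min}\}$.

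LEMMA A.1. *Let $\nu\ge3$ and $0<\rho\le10^{-5}/\ln\nu$. Let $\Lambda$ map $\{\pm1\}^\nu$ to symmetric $K\times K$ matrices. Suppose $\mathbb E[q^T\Lambda q]\ge0$ for every $\mathbb R^K$-valued polynomial $q$ of degree at most $D$. Then*

$$\mathbb E\,\lambda_-(T_\rho\Lambda)\le K2^{-D}\big(\mathbb E\|\Lambda\|^2\big)^{1/2}.$$

*Proof.* Put $\theta=1/\ln\nu$ and $\alpha=1+\theta\le2$. In this proof $\preceq$ is the semidefinite order.

*One coordinate.* Given $\Gamma_\pm\succeq0$ with average $\Gamma_0$, define

$$G_\pm=(1-\rho)\Gamma_0+\rho\Gamma_\pm,\qquad G_\pm^{1/2}=X_0\pm X_1,\qquad\Gamma'=[X_0,\,12X_1]^T[X_0,\,12X_1].$$

Then $G_\pm=[\mathbf I,\pm\mathbf I/12]\,\Gamma'\,[\mathbf I,\pm\mathbf I/12]^T$. We claim that

$$\operatorname{tr}\Gamma'^{\,\alpha}\le\mathbb E_\pm\operatorname{tr}\Gamma_\pm^\alpha.\tag{A.1}$$

The nonzero eigenvalues of $\Gamma'$ are those of $Z=\Gamma_0+143X_1^2$, and $Z\preceq144\Gamma_0$. Convexity of the trace power and operator monotonicity of $t^\theta$ give

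$$\operatorname{tr}Z^\alpha-\operatorname{tr}\Gamma_0^\alpha\le143\alpha\operatorname{tr}(Z^\theta X_1^2)\le10^5\operatorname{tr}(\Gamma_0^\theta X_1^2)\le10^5\,\mathbb E_\pm\operatorname{tr}\big[\Gamma_0^\theta(G_\pm^{1/2}-\Gamma_0^{1/2})^2\big].$$

For scalars $x,r\ge0$ we have

$$\theta r^{2\theta}(x-r)^2\le x^{2\alpha}-r^{2\alpha}-\alpha r^{2\theta}(x^2-r^2).$$

To see this, scale to $r=1$ and use $x^{2\theta}\ge1+2\theta(1-1/x)$; the boundary cases follow by continuity. Apply the inequality to each pair of eigenvalues of $G_\pm^{1/2}$ and $\Gamma_0^{1/2}$, and sum with weights equal to the squared inner products of the eigenvectors. The term linear in $G_\pm-\Gamma_0$ averages to zero. Hence

$$\operatorname{tr}Z^\alpha-\operatorname{tr}\Gamma_0^\alpha\le\frac{10^5}\theta\big(\mathbb E_\pm\operatorname{tr}G_\pm^\alpha-\operatorname{tr}\Gamma_0^\alpha\big)\le\frac{10^5\rho}\theta\big(\mathbb E_\pm\operatorname{tr}\Gamma_\pm^\alpha-\operatorname{tr}\Gamma_0^\alpha\big),$$

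where the last step is convexity. This proves (A.1).

*All coordinates.* Let $W(z)$ be the rank-one projector on a lowest eigenvector of $T_\rho\Lambda(z)$ if its eigenvalue is negative, and zero otherwise. Starting from $W$, apply the construction above to $z_1$, for each value of the remaining coordinates. Apply it to $z_2$ in the resulting function, and continue. We end with a constant matrix $\Gamma\succeq0$ such that

$$\operatorname{tr}\Gamma^\alpha\le1,\qquad T_\rho W(z)=J(z)^T\Gamma J(z),$$

where $J(z)$ stacks the blocks $12^{-|A|}z^A\mathbf I_K$ for $A\subseteq[\nu]$.

Let $V=\Gamma^{1/2}J$, and let $V_k$ be its part of degree $k$. The principal block of $\Gamma$ with $|A|=k$ has order at most $K\nu^k$. By Hölder's inequality its trace is at most $(K\nu^k)^\theta\le Ke^k$. Thus $\mathbb E\|V_k\|_F^2\le K48^{-k}$, and hypercontractivity gives $(\mathbb E\|V_k\|_F^4)^{1/4}\le\sqrt K\,4^{-k}$. Finally,

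$$-\mathbb E\,\lambda_-(T_\rho\Lambda)=\mathbb E\operatorname{tr}(\Lambda\,T_\rho W)=\sum_{k,l}\mathbb E\operatorname{tr}(V_k\Lambda V_l^T).$$

The terms with $k,l\le D$ have a non-negative sum by hypothesis. By Hölder's inequality, the others total at most $K(\mathbb E\|\Lambda\|^2)^{1/2}\sum_{k+l>D}4^{-k-l}$ in absolute value. The last sum is at most $2^{-D}$. **QED**

We next construct the planted density of one sensor. For an integer $D\ge2^{17}$, put

$$\rho=1/D,\qquad R=D^{18},\qquad\varepsilon=R^{-2}D^{-5},$$

$$\mu_0=1,\qquad\mu_1=\mu_2=0,\qquad\mu_k=\frac{\varepsilon R^k}{k+1}\quad(k\ge3).$$

For $u\in\mathbb R^m$, define two functions on $\{\pm1\}^m$:

$$L_u(z)=\sum_A\mu_{|A|}u^Az^A,\qquad L_u^\sharp=T_\rho^{-1}\big[(\rho+\langle u,z\rangle)\,T_\rho L_u\big].$$

LEMMA A.2. *If $\|u\|=1$ and $\|u\|_\infty\le1/(4R^2)$, then $\mathbb E[L_uq^2]\ge0$ and $\mathbb E[L_u^\sharp q^2]\ge0$ whenever $\deg q\le D$.*

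*Proof.* Let $f$ be the multilinear polynomial equal to $q^2$ on the cube. It is non-negative on $[-1,1]^m$. Hence $F(\xi)=f(\xi u)=\sum_kF_k\xi^k$ is non-negative on $[0,R]$, and it has degree at most $2D$.

Checking on monomials gives $T_\rho z_jT_\rho^{-1}=\rho z_j+(D-\rho)\partial_j$. Thus $\mathbb E[L_u^\sharp f]=\mathbb E[L_uf^\sharp]$, where

$$f^\sharp=\rho(1+\langle u,z\rangle)f+(D-\rho)\sum_ju_j\partial_jf .$$

The multilinear form of $z_jf$ takes the value $\zeta_jf(\zeta)+(1-\zeta_j^2)\partial_jf(\zeta)$ at $\zeta\in\mathbb R^m$. So $G(\xi)=f^\sharp(\xi u)=\sum_kG_k\xi^k$ satisfies

$$G=\rho(1+\xi)F+DF'-\rho\xi^2H,\qquad H(\xi)=\sum_ju_j^3\,\partial_jf(\xi u).\tag{A.2}$$

Non-negativity and multilinearity give $|\partial_jf(\zeta)|\le f(\zeta)/(1-|\zeta_j|)$ on $(-1,1)^m$. Therefore, on $[0,R]$,

$$|H|\le F/(2R^2),\qquad G\ge\rho\xi F+DF'.\tag{A.3}$$

The definition of $\mu_k$ gives

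$$\mathbb E[L_uf]=F_0+\frac\varepsilon R\int_0^RF-\varepsilon\Big(F_0+\frac R2F_1+\frac{R^2}3F_2\Big),\tag{A.4}$$

and the same formula for $f^\sharp$ with $G$ in place of $F$.

We first bound the subtracted term. We have $F_k=\mathbb E[q^2\sum_{|A|=k}u^Az^A]$, and the inner sum has $L^2$ norm at most 1. Hölder's inequality and hypercontractivity give

$$|F_k|\le D^{k/2}\|q\|_{L^{2+2/D}}^2\le8D^{k/2}F_0.$$

By (A.2) and (A.3), it follows that $|F_k|,|G_k|\le D^3F_0$ for $k\le2$. For both $F$ and $G$, the subtracted term in (A.4) is thus at most $\varepsilon R^2D^3F_0=F_0/D^2$ in absolute value. This proves $\mathbb E[L_uf]\ge0$, and it shows that

$$\mathbb E[L_u^\sharp f]\ge\frac{F_0}D-\frac{F_0}{D^2}+DF_1+\frac\varepsilon R\int_0^RG.\tag{A.5}$$

Let $F_*=\max_{[0,R]}F$. Markov's inequality for polynomials gives $|F'|\le8D^2F_*/R$ and $|F''|\le64D^4F_*/R^2$ on $[0,R]$. Taylor's formula and $F(2D^2)\ge0$ then imply

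$$DF_1\ge-\frac{F_0}{2D}-\frac{64D^7F_*}{R^2}.$$

Also, $F\ge F_*/2$ on a subinterval of length $R/(16D^2)$, so $\int_0^R\xi F\ge F_*R^2/(2^{10}D^4)$. By (A.3),

$$\frac\varepsilon R\int_0^RG\ge\frac\varepsilon R\Big(\frac{F_*R^2}{2^{10}D^5}-DF_*\Big)\ge\frac{D^8F_*}{2^{11}R^2}\ge\frac{64D^7F_*}{R^2}.$$

Substituting the last two bounds makes (A.5) non-negative. **QED**

*Proof of the lower bound in Theorem 2.1.* Take $n$ large, $m=\lfloor n/2\rfloor$ and $D=\lceil n^{2\delta}\rceil$.

*Step 1: extracting random signs.* Condition on all the unordered pairs $\{C^\circ_{i,2j-1},C^\circ_{i,2j}\}$, and on the last column if $n$ is odd. Write

$$C^\circ_{i,2j-1}-C^\circ_{i,2j}=\omega_iu_{ij}z_{ij},\qquad \omega_i\ge0,\quad u_{ij}\ge0,\quad\|u_i\|=1,\quad z_{ij}=\pm1,$$

breaking ties by fair coins. The $z_{ij}$ are independent uniform signs. Let $r_i$ be the $i$-th row sum of $\mathbf C^\circ$. The entries have exponential tails, so w.h.p. the conditioned data satisfy, for all $i$,

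$$sn/2\le r_i\le2n,\qquad\sigma^2m\le\omega_i^2\le4n,\qquad\|u_i\|_\infty\le n^{-1/2}\ln^2n.$$

Since $R^2=O(n^{72\delta})$, Lemma A.2 applies to $u_i\circ v$ for every $v\in\{\pm1\}^m$. Put $Y_i=\langle u_i\circ v,z_i\rangle$. Let $L(v,z)$ be the part of $\prod_iL_{u_i\circ v}(z_i)$ of degree at most $3D$ in $z$. With $v$ uniform and $T_\rho$ acting on $z$, define

$$\mathcal E[g]=\mathbb E_v\big[g(v)\,T_\rho L(v,z)\big].$$

*Step 2: a counting bound.* Uniformly in $U\subseteq[m]$,

$$\big\|\mathbb E_v[v^UL]-1_{U=\emptyset}\big\|_{L^2(z)}=o(1).\tag{A.6}$$

Indeed, suppose that $z^A$ has a nonzero coefficient, where $A\subseteq[p]\times[m]$ and $1\le|A|=k\le3D$. Because $\mu_1=\mu_2=0$, the set $A$ meets at most $k/3$ rows. The columns that it meets an odd number of times form exactly $U$. So $|U|\le k$, and $A$ meets at most $k/2$ other columns.

There are at most $p^{k/3}m^{k/2}k^{2k}$ such sets. Each coefficient is at most $(Rn^{-1/2}\ln^2n)^k$ in absolute value. The squared norm in (A.6) is therefore at most

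$$\sum_{k\ge3}\big(9D^2R^2\,n^{\beta/3-1/2}\ln^4n\big)^k .$$

This is $o(1)$, because $D^2R^2=O(n^{76\delta})$ and $76\delta<1/2-\beta/3$. In particular, w.h.p. $\mathcal E[1]\ge1/2$.

*Step 3: approximate positivity.* We show that w.h.p., for all $g$ of degree at most $d$ and all $|I|\le d$,

$$\mathcal E\Big[g^2\prod_{i\in I}(\rho+Y_i)\Big]\ge-n^{-20d}\,\mathbb E_vg^2.\tag{A.7}$$

Let $\phi(v)$ list the $K\le n^d$ multilinear monomials of degree at most $d$. Define

$$\Theta_I(z)=\mathcal E\Big[\phi\phi^T\prod_{i\in I}(\rho+Y_i)\Big],\qquad\Lambda_I=T_\rho^{-1}\Theta_I .$$

Since $|I|\le D$, truncation at degree $3D$ does not affect the coefficients of $\Lambda_I$ of degree at most $2D$. Hence, for vector polynomials $q(z)$ of degree at most $D$,

$$\mathbb E_z[q^T\Lambda_Iq]=\mathbb E_v\mathbb E_z\Big[(\phi^Tq)^2\prod_{i\in I}L^\sharp_{u_i\circ v}(z_i)\prod_{i\notin I}L_{u_i\circ v}(z_i)\Big]\ge0 .$$

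The inequality holds for each $v$, since Lemma A.2 makes the inner quadratic form a tensor product of positive semidefinite forms.

The product $\prod_{i\in I}(\rho+Y_i)$ is a combination of monomials $v^Uz^A$ with $|A|\le d$, whose absolute coefficients sum to at most $(1+\sqrt m)^d$. The operator $T_\rho^{-1}z^AT_\rho$ has norm at most $D^d$ on $L^2$. By (A.6), each entry of $\Lambda_I$ has $L^2$ norm at most $2D^d(1+\sqrt m)^d\le n^d$.

Lemma A.1, with $\nu=pm$, now gives $\mathbb E\,\lambda_-(\Theta_I)\le n^{3d}2^{-D}$. There are at most $n^{2d}$ sets $I$. So (A.7) fails with probability at most $n^{25d}2^{-D}=o(1)$.

*Step 4: returning to (2.2).* Assume (2.1) and the events above. Put $t=n^{\delta-1/2}$ and

$$x(v)=w\circ\big(\tau(v)\mathbf 1+t\hat v\big),\qquad\hat v=(v_1,-v_1,\dots,v_m,-v_m),$$

appending a zero to $\hat v$ if $n$ is odd. The affine function

$$\tau(v)=\frac{1-t\langle w-\mathbf 1,\hat v\rangle}{\mathbf 1^Tw}$$

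makes $\mathbf 1^Tx(v)=1$. By (2.1), $\tau(v)=(1+o(1))/n$ uniformly on the cube. Consequently,

$$(\mathbf Cx(v))_i=t\omega_i(\rho+Y_i)+h_i(v),\qquad h_i=\tau r_i-t\omega_i\rho\in[0,3].$$

An affine function that is non-negative on the cube is a non-negative combination of $1$ and the functions $1\pm v_j=(1\pm v_j)^2/2$. Each $h_i$ is therefore a sum of squares of affine functions. Expanding the product and using (A.7) and $t\omega_i+h_i\le n$, we obtain

$$\mathcal E\Big[g(x(v))^2\prod_{i\in I}(\mathbf Cx(v))_i\Big]\ge-n^{-19d}\max_vg(x(v))^2\tag{A.8}$$

whenever $2\deg g+|I|\le d$.

*Step 5: removing the error.* Let $\xi$ be uniform on $[-1,1]^{n-1}$. Define $x^*$ by $x_k^*=1/n+\xi_k/n^3$ for $k<n$, and $\mathbf 1^Tx^*=1$. All its coordinates are at least $1/(2n)$, so $(\mathbf Cx^*)_i\ge s/8\ge1/n$.

On the hyperplane $\mathbf 1^Tx=1$, expand $g$ in orthonormal products of Legendre polynomials in $\xi$. At most $n^d$ products occur. The points $x(v)$ have coordinates $|\xi_k|\le n^4$, where each product is at most $(4n^4)^d$ in absolute value. Cauchy–Schwarz gives $g(x(v))^2\le n^{10d}\,\mathbb Eg(x^*)^2$. Hence

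$$\mathbb E\Big[g(x^*)^2\prod_{i\in I}(\mathbf Cx^*)_i\Big]\ge n^{-11d}\max_vg(x(v))^2 .$$

This outweighs the error in (A.8). Therefore

$$\tilde{\mathbb E}f=\frac{\mathcal E[f(x(v))]+\mathbb Ef(x^*)}{\mathcal E[1]+1}$$

satisfies (2.3) exactly.

Finally, let $\Delta(x)=\sum_{j\le m}(x_{2j-1}/w_{2j-1}-x_{2j}/w_{2j})^2$. Since every $w_k\ge1/2$, we have $\Delta\preceq8\|x\|^2$. Moreover $\Delta(x(v))=4t^2m$ on the cube. Using $\mathcal E[1]\ge1/2$,

$$\tilde{\mathbb E}\|x\|^2\ge\tfrac18\tilde{\mathbb E}\Delta\ge t^2m/6\ge n^\delta .$$

**QED**

## B Random Matrices and Assumption 1

Let $\mathbf H$ be one of the $n+1$ matrices in Algorithm 1, and let $\mathbf H^\circ$ be the corresponding submatrix of $\mathbf C^\circ$. For $\mathbf H=\mathbf C^{(j)}$, condition on column $j$. Except with exponentially small probability, $\mathbf H^\circ$ has $q\ge(1-s)p/2$ rows, with i.i.d. entries. Also $\mathbf Hy=\mathbf H^\circ y'$, where $y'_k=y_k/w_k$.

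PROPOSITION B.1. *For fixed $s\in(0,1)$ and $\beta>1$, w.h.p. $\mathbf C$ satisfies Assumption 1.*

*Proof.* Half-spaces through the origin have VC dimension at most $n$. By the Vapnik–Chervonenkis uniform convergence theorem, the following holds with probability $1-o(1/n)$. For every $y$ with $\mathbf H^\circ y\ge0$, the projection $\ell=\langle h,y\rangle$ of a fresh row is negative with probability $o(1)$, uniformly in $y$.

Since $\mathbb E\ell^6=O(Q^3)$, Cauchy–Schwarz gives $m_r=\mathbb E\ell_+^r+o(Q^{r/2})$ for $r\le3$. Now $\mathbb E\ell_+\ge0$ and $\mathbb E\ell_+\,\mathbb E\ell_+^3\ge(\mathbb E\ell_+^2)^2$. So $\mathbf H^\circ$ satisfies (3.4) with $o(1)$ in place of $\eta$.

By (2.1), replacing $y$ by $y'$ changes $S$, $N$ and $P$ by $o(Q^{1/2})$, $o(Q)$ and $o(Q^{3/2})$. Thus all $n+1$ matrices are regular w.h.p., and Lemma 3.1 applies. **QED**

To turn these inequalities into sums of squares, set $y_0=S$, so that $Q=\sum_{k\ge0}y_k^2$. Say that a form $g$ of degree $r\le3$ has *size at most $c$* if

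$$g=\sum_{k\ge0}y_kE_k\qquad\text{with}\qquad\sum_kE_k^2\preceq c^2Q^{r-1}$$

for some forms $E_k$ of degree $r-1$. Lagrange's identity then gives $g^2\preceq c^2Q^r$. Size is subadditive, and it is submultiplicative for products of degree at most three. Each of $S,N,P$ has size at most 1.

If $g,g'$ have sizes at most $c,c'$ and their degrees sum to four, then

$$\pm gg'\preceq cc'Q^2.\tag{B.1}$$

This follows from $\pm2ff'\preceq\lambda f^2+f'^2/\lambda$ with $\lambda=c'/c$. Apply it directly for degrees $(2,2)$, and to each pair $(gy_k,E'_k)$ for degrees $(1,3)$.

*Proof of Theorem 3.1, part 2.* Write the rows of $\mathbf H^\circ$ as $s\mathbf 1+\sigma\zeta_i$. Write $X\lesssim c$ if $\|X\|_{L^r}\le n^{o(1)}c$ for every fixed $r$. Such bounds are preserved by products and by maxima of polynomially many variables.

We use the matrix Rosenthal and Khintchine inequalities [3], for polynomially many symmetric matrices of polynomial order, in the following forms.

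- For independent centered $X_i$ with $\|X_i\|\lesssim c$, we have $\|\sum X_i\|\lesssim\|\sum\mathbb EX_i^2\|^{1/2}+c$.
- For independent positive semidefinite $X_i$ with $\|X_i\|\lesssim c$, we have $\|\sum X_i\|\lesssim\|\sum\mathbb EX_i\|+c$.
- For fixed $X_i$ and independent uniform signs $\epsilon_i$, we have $\|\sum\epsilon_iX_i\|\lesssim\|\sum X_i^2\|^{1/2}$.

We claim that $q^{-1}\sum_i\langle\zeta_i,y\rangle^r-\mathbb E\langle\zeta,y\rangle^r$ has size $o(1)$ for $r\le3$, with probability $1-o(1/n)$. For $r=1,2$ this follows from

$$\Big\|q^{-1}\sum_i\zeta_i\Big\|\lesssim\sqrt{n/q},\qquad\Big\|q^{-1}\sum_i\zeta_i\zeta_i^T-\mathbf I\Big\|\lesssim\sqrt{n/q}.$$

For $r=3$ we follow the Cauchy–Schwarz and decoupling method of Ge and Ma [6]; see also [9]. Let $\gamma=\mathbb E\zeta_{11}^3$, and put

$$X_{ik}=\zeta_{ik}\zeta_i\zeta_i^T-\gamma e_ke_k^T,\qquad E_k=q^{-1}\sum_iy^TX_{ik}y .$$

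The form in question is $\sum_{k\ge1}y_kE_k$, and

$$q^2\sum_kE_k^2=\sum_{i,k}(y^TX_{ik}y)^2+(y\otimes y)^T\,\Omega\,(y\otimes y),\qquad\Omega=\sum_{i\ne i'}\sum_kX_{ik}\otimes X_{i'k}.\tag{B.2}$$

For the first sum, let $\chi_i=\mathrm{vec}(\zeta_i\zeta_i^T-\mathbf I)$. Then

$$\sum_k(y^TX_{ik}y)^2\preceq4\|\zeta_i\|^2\big(\langle\chi_i,y\otimes y\rangle^2+N^2\big)+2\gamma^2N^2 .$$

We have $\|\zeta_i\|^2\lesssim n$, $\|\chi_i\|^2\lesssim n^2$ and $\|\mathbb E\chi_i\chi_i^T\|=O(1)$. Hence $\|\sum_i\chi_i\chi_i^T\|\lesssim q+n^2$. The first sum in (B.2) is therefore $\preceq cN^2$ with $c\lesssim n(q+n^2)$.

For the second term, note that $\Omega$ is four times the average, over a uniform subset $I\subseteq[q]$, of the sum restricted to $i\in I$ and $i'\notin I$. In each restricted sum we may replace $\zeta_{i'}$ by an independent copy $\zeta'_{i'}$. Since the $X_{ik}$ are centered, the result is a conditional expectation of the decoupled sum over all pairs $i,i'$. By Jensen's inequality and two symmetrizations, every $L^r$ norm of $\|\Omega\|$ is at most 16 times that of

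$$\Big\|\sum_i\epsilon_i\,\zeta_i\zeta_i^T\otimes R_i\Big\|,\qquad R_i=\sum_{i'}\epsilon'_{i'}\langle\zeta_i,\zeta'_{i'}\rangle\,\zeta'_{i'}\zeta_{i'}'^{\,T}.$$

Here $\langle\zeta_i,\zeta'_{i'}\rangle^2\lesssim n$ and $\|\sum_i\zeta_i\zeta_i^T\|\lesssim q$. Khintchine's inequality in $\epsilon'$ gives $\|R_i\|^2\lesssim n^2q$. A second application, in $\epsilon$, gives $\|\Omega\|\lesssim(nq\cdot n^2q)^{1/2}=n^{3/2}q$. Altogether,

$$\sum_kE_k^2\preceq cN^2,\qquad c\lesssim\frac nq+\frac{n^3}{q^2}+\frac{n^{3/2}}q .$$

For $\beta>3/2$ the right side is polynomially small. Markov's inequality with a large fixed moment proves the claim.

By a union bound and the binomial theorem, the empirical moments of all $n+1$ matrices $\mathbf H^\circ$ differ w.h.p. from $m_1,m_2,m_3$ by forms of size $o(1)$.

It remains to account for the column scaling. By (2.1), the substitution $y\mapsto y'$ acts on $(y_0,y_1,\dots)$ by a matrix within $o(1)$ of the identity. It therefore changes sizes by at most a constant factor. It also changes $S,N,P$, and hence each $m_r$, by a form of size $o(1)$. So $M_r-m_r$ has size $o(1)$ for every $\mathbf H$, while $m_r$ has size $O(1)$. By (B.1),

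$$M_1M_3-M_2^2\preceq\sigma^4\Psi+o(1)\,Q^2,$$

which is check 2 with $o(1)$ in place of $\eta$. Check 1, also with $o(1)$ in place of $\eta$, follows from (2.1) and the bound on $q^{-1}\sum_i\zeta_i$. **QED**
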